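# One Delayed Random Link per Processor Bounds the Spread of Virtual Times in Every Dimension

Claude

*Autonomous unpublished manuscript*

**In a conservative parallel discrete-event simulation of a lattice system, the virtual times of the processing elements (PEs) drift apart. Numerical work indicates that the drift stops if each PE occasionally consults one fixed, randomly chosen partner. We prove this for Poisson event streams, in every dimension, for cubic blocks of sites of any fixed size per PE, and for any consultation probability $0<p<1$, provided that the partner's virtual time is read with a sufficiently long fixed delay. The delay does not depend on the number of PEs. With probability tending to one over the links, the expected width of the time horizon is bounded at all times, and its expected range is at most logarithmic in the number of PEs. The loss of utilization vanishes as $p\to0$. The case of zero delay remains open.**

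A large system with asynchronous dynamics can be simulated by dividing it among many processing elements, each with its own simulated, or virtual, time (*1*). In a conservative scheme, a PE executes its next event only after the neighbors on which that event depends have caught up (*2*). Such a scheme is called scalable if, as the number $N$ of PEs grows, (i) the PEs keep advancing at a positive rate and (ii) the typical spread of their virtual times stays bounded (*3*). Without (ii), the memory needed for data collection grows with the machine.

Simulations and coarse-graining show that the basic scheme fails (ii), because its time horizon roughens like a Kardar-Parisi-Zhang surface (*4*). Korniss, Novotny, Guclu, Toroczkai and Rikvold (*5*) proposed giving each PE one quenched random link, checked with probability $p$ at each step. They predicted a finite width for every $p>0$, in every dimension and with many sites per PE, at an arbitrarily small cost in utilization. Later work added numerical evidence (*6–8*), predicted logarithmic extremes (*9*), and analyzed a linear version of the model (*10*). The published rigorous results known to us concern mean-field models, which have neither a lattice nor fixed links (*3, 11*).

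The difficulty is that a failed check costs a single step and is then forgotten. A link can only reduce the speed of a PE by a fraction of about $p$, and it places no bound on the difference of virtual times across it. Here we prove that one such link per PE suffices, if it delivers values that are a fixed and sufficiently large number of steps old.

The PEs occupy the vertices of a $d$-dimensional torus of even side, with $N$ vertices in all. Each PE has an independent Poisson stream of events of rate one. Each event carries an independent *mark*, the set of lattice directions in which it needs information. We assume that the law of the mark is invariant under coordinate reflections and includes each of the $2d$ directions with positive probability. With one site per PE, the mark contains every direction. With a cube of sites per PE, it lists the faces on which the updated site lies. The random links $i\leftrightarrow r(i)$ form a uniform perfect matching, drawn once, as in (*6, 7*).

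Let $\tau_i(t)$ be the virtual time of the first unexecuted event of PE $i$ after $t$ parallel steps, and put $\tau_i(t)=0$ for $t<0$. In the basic scheme this event is executed at step $t+1$ if $\tau_i(t)\le\tau_j(t)$ for every neighbor $j$ in its mark. In the modified scheme each PE also tosses a fresh coin at every step, and with probability $p$ requires in addition that

$$\tau_i(t)\le\tau_{r(i)}(t-\Delta).\tag{1}$$

The integer $\Delta\ge0$ is the delay, and $\Delta=0$ is the rule of (*5*). A bar denotes an average over the PEs. The squared width is $w^2=\overline{(\tau_i-\bar\tau)^2}$. The utilization is $u=\liminf_{t\to\infty}E\bar\tau(t)/t$, the long-run fraction of PEs that do not idle. Expectations are taken with the links fixed.

**Theorem.** *Fix $d\ge1$, the law of the marks, and $0<p<1$. There is a $\Delta_0$ such that for each $\Delta\ge\Delta_0$ there are $c,C>0$ with the following property. With probability tending to one over the links as $N\to\infty$,*

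$$\sup_{t\ge0}\;E\,\frac1N\sum_i e^{\,c\,|\tau_i(t)-\bar\tau(t)|}\le C,\qquad u\ge\frac1{v(p)},\tag{2}$$

*where $v(p)<\infty$ depends on neither $N$ nor $\Delta$. The basic scheme has $\limsup_{N\to\infty}u\le1/v(0)$, and $v(p)\to v(0)$ as $p\to0$.*

In particular $Ew^2(t)\le 2C/c^2$ and $E\max_i|\tau_i(t)-\bar\tau(t)|\le c^{-1}\log(CN)$ for all $t$. The theorem does not cover $\Delta=0$, and we give no explicit value for $\Delta_0$. The required delay can always be produced by passing the values sent over a link through a queue of fixed length.

The proof begins by exchanging the two kinds of time. Let the *height* $h_i(s)$ be the step at which PE $i$ executes its last event of virtual time at most $s$, and $0$ if there is none. Then

$$\tau_i(t)>s\iff h_i(s)\le t,\tag{3}$$

so lagging PEs are high and leading PEs are low. From now on "time" means virtual time.

Say that an event *reads* its own vertex and the neighbors in its mark. Consider an event at $i$, and let $g$ be the largest height that it reads. It is executed at the first step $y\ge g+1$ at which either no check is made or $h_{r(i)}\le y-1-\Delta$. Therefore

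$$h_i\;\longleftarrow\;\min\bigl\{\,g+W,\;\max(g,\,h_{r(i)}+\Delta)+1\,\bigr\},\qquad P(W>k)=p^k\quad(k\ge0).\tag{4}$$

The coins involved have not been used by any earlier event. We may thus attach independent *weights* $W$ to the events and regard $h$ as the Markov process defined by Eq. 4. The simulation starts from $h\equiv0$, but our estimates will hold from every initial state.

We compare Eq. 4 with the rule $h_i\leftarrow g+W$, in which every check fails. This is a ballistic deposition model, and we use its standard description by paths (*12*). A *chain* from $(x,s)$ to $(y,s')$ is a time-ordered sequence of events in $(s,s']$ such that the first reads $x$, each later one reads the vertex of its predecessor, and the last is at $y$. The empty chain is allowed when $x=y$. The weight of a chain is the sum of its $W$'s, and it bounds the distance traveled, measured in the maximum norm.

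Let $L(x,s;y,s')$ be the largest weight of such a chain, or $-\infty$ if there is none. If there is one, we say that $x$ *reaches* $y$, and then $h_y(s')\ge h_x(s)$. In the other direction, Eq. 4 gives

$$h_y(s')\le\max_x\,[\,h_x(s)+L(x,s;y,s')\,].\tag{5}$$

Fix $a>0$ with $pe^a<1$. The expected number of chains with $n$ events from time $0$ to $(y,s)$ is at most $((2d+1)s)^n/n!$. Hence

$$E\sum_xe^{aL(x,0;y,s)}\le\exp\bigl((2d+1)\,s\,Ee^{aW}\bigr).\tag{6}$$

On $\mathbb Z^d$, with events at all real times, put $L_s=\max_xL(x,-s;0,0)$. By Eq. 6 there is an integer $C_0$ with $P(L_s>C_0s)\le e^{-s}$. We can *restart* from a maximizing $x$ and continue backward in time. This shows that $L_{s+s'}$ is at least $L_s$ plus an independent copy of $L_{s'}$, and the same holds when $s$ is a stopping time of the backward exploration. Thus

$$v=v(p)=\lim_{s\to\infty}EL_s/s$$

exists. The law of large numbers gives $\liminf L_s/s\ge v$ almost surely, so $L_s/s\to v$ in $L^1$.

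The number $v$ is the rate at which heights grow when every check fails. We shall show that a small set of laggards grows at a rate at most $v-c_1$, whereas a long delay makes the rest grow at a rate at least $v-c_1/4$. We shall also show that the top of the system always grows at a rate at most $v-c_2$, whereas far leaders grow at a rate at least $v-c_2/4$. In both situations the gap closes. Below, $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$ or on the state.

We first show that a bounded number of links cannot sustain the rate $v$. Let $\Gamma_s$ be the largest weight of a chain in $(0,s]$ whose events all lie in a given cube of side $k$. By the subadditive ergodic theorem (*13*), $\Gamma_s/s$ converges in $L^1$ to a constant $v_k$, and $E\Gamma_s\ge v_ks$.

**Lemma 1.** *(a) For all $\alpha,\varepsilon>0$, with probability tending to one as $s\to\infty$, every chain in $(0,s]$ that ends in a given cube of side $\alpha s$ has weight at most $(v+\varepsilon)s$.*

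*(b) $v_k\to v$, and $v_k<v$ for every $k$.*

*(c) For every $K$ there is a $c>0$ with the following property. If the events outside a set $\mathcal A$ of at most $K$ vertices are given weight $1$, then (a) holds for every $\alpha$ with $v-c$ in place of $v+\varepsilon$, uniformly in $\mathcal A$.*

Parts (a) and (b) also hold for $p=0$.

*Proof.* (a) Cover the cube by a bounded number of cubes of side $\eta s$. The time needed to cross a given sequence of edges is a sum of independent exponential variables. So, with probability tending to one, every vertex of a small cube reaches its center during $(s,s+C\eta s]$. Apply $L_s/s\to v$ at these centers and take $\eta$ small.

(b) By (a), $v_k\le v$. For each closed orthant, consider the event that some chain from that orthant at time $-s$ to $(0,0)$ has weight in $[(v-\varepsilon)s,C_0s]$. These $2^d$ events are increasing and equally likely, and the probability of their union tends to one. Their complements are positively correlated by the Harris-FKG inequality (*14*), so each event has probability tending to one.

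Concatenate such chains backward in time. At each stage choose an orthant that points toward the origin, and stay put if the required chain does not exist. The result remains within distance $2C_0s$ of the origin. For large $s$ it gains weight at a rate at least $(1-\varepsilon)(v-\varepsilon)$. Hence $v_k\to v$.

Next take two disjoint cubes of side $k$ and alternate two phases. In the first, wait until every vertex of the two cubes has reached every other one, which takes a time of finite mean $C$. In the second, run for a time $n$ and keep the heavier of the two best chains, whose weights $\Gamma_n,\Gamma_n'$ are independent. The law of large numbers and (a) give

$$v(n+C)\ge E\max(\Gamma_n,\Gamma_n')\ge v_kn+\tfrac12E|\Gamma_n-\Gamma_n'|.$$

If $v_k=v$, then $\Gamma_n-m_n$ is tight, where $m_n$ is a median. Now add independent events at rate $n^{-1/2}$ at each vertex of the cube, in the manner of (*15*). The density of the new law with respect to the old one has second moment $e^{k^d}$, so $\Gamma_n-m_n$ remains tight. But every added event at the vertex currently occupied by the best chain can be inserted into that chain. The number of these events is Poisson with mean $\sqrt n$, which contradicts tightness.

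(c) Put $\gamma=(v-v_K)/4$. First consider chains with fewer than $\varepsilon s$ events outside $\mathcal A$. Cut time into intervals of length $n$. In an interval where a chain has no outside event, its events lie in one connected component of $\mathcal A$, and so in a cube of side $K$. For large $n$, the best weight over the at most $K$ components has mean at most $(v_K+\gamma/2)n$. With high probability, these intervals therefore contribute at most $(v_K+\gamma)s$.

There are at most $\varepsilon s$ other intervals. By the Cauchy-Schwarz inequality and the law of large numbers, any such collection of intervals carries a total weight of at most $C\sqrt\varepsilon\,s$ on $\mathcal A$. The outside events add at most $\varepsilon s$. For small $\varepsilon$ the sum is at most $(v-\gamma)s$. These bounds are uniform in $\mathcal A$.

Among the remaining chains, select one of largest reduced weight. The selection does not use the true weights outside $\mathcal A$. Restoring them adds at least $\varepsilon ps/2$ with high probability. By (a), the reduced weight is then at most $(v-\varepsilon p/3)s$. ∎

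The next two lemmas describe the fluctuations of $G_s=L_s-vs$ at integer times. They replace the scaling theory that is not available for this model. The first says that a gain over the linear rate can be had at an arbitrarily small exponential cost.

**Lemma 2.** *For every $\theta>0$ there are an integer $s\ge1$ and a $z>0$ with $P(G_s\ge z)>e^{-\theta z}$.*

*Proof.* Let $\theta_*$ be the infimum of $-z^{-1}\log P(G_s\ge z)$ over these $s$ and $z$. It is finite. Suppose that it is positive. If $\pi=P(\max_{s\le n}G_s\ge z)$, then $k$ restarts give $\pi^k\le kn\,e^{-\theta_*kz}$. Letting $k\to\infty$, we obtain

$$P\Bigl(\max_{s\le n}G_s\ge z\Bigr)\le e^{-\theta_*z}\qquad\text{for all }n\text{ and }z>0.\tag{7}$$

We contradict Eq. 7 by counting the many times at which a large gain can begin.

Write $G(x,s)=L(x,-s;0,0)-vs$. Put $B_1=2(d+1)/\theta_*$, and choose $\theta\in[\theta_*/2,\theta_*)$ with $(\theta_*-\theta)B_1\le1/4$. The sum $m(s)=\sum_xEe^{\theta G(x,s)}$ is submultiplicative. As in Hammersley's argument for percolation (*16*),

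$$m(s)^k\ge m(ks)\ge e^{\theta EG_{ks}}=e^{-o(k)},$$

so $m(s)\ge1$.

Let $n$ be large and $s\le n$. The finite values $G(x,s)<-B_1\log n$ have $|x|\le vn$, so they contribute $O(1/n)$ to $m(s)$. At most $(2G_s+2vs+1)^d$ vertices have finite $G(x,s)$. By Eq. 7, the values $G(x,s)>B_2\log n$ thus also contribute $O(1/n)$, if $B_2$ is large. Let $I(x,s)$ be the event $-B_1\log n\le G(x,s)\le B_2\log n$. It follows that

$$\sum_{s=1}^n\sum_xE\bigl[e^{\theta_*G(x,s)};I(x,s)\bigr]\ge\tfrac12\,n^{3/4}.\tag{8}$$

Only $O(n^{d+1})$ pairs $(x,s)$ contribute to this sum.

Set $B_3=B_2+(d+2)/\theta_*$ and $y=B_3\log n$. Choose $\theta'>\theta_*$ with $(\theta'-\theta_*)(B_1+B_3)\le1/4$. There are $s_0,z_0$ with $P(G_{s_0}\ge z_0)>e^{-\theta'z_0}$, and this inequality remains true when the chains are confined to some finite radius $R_0$.

Put $k=\lceil(B_1+B_3)(\log n)/z_0\rceil$. Consider the chains that end at $(x,-s)$, have an integer duration of at most $ks_0$, and stay within distance $kR_0$ of $x$. Let $J(x,s)$ be the largest value among them of the weight minus $v$ times the duration. It is independent of $G(x,s)$. Restarting and Eq. 7 give

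$$e^{-\theta'(z+z_0)}\le P(J(x,s)\ge z)\le e^{-\theta_*z}\qquad(0<z\le kz_0).$$

Let $F(x,s)=I(x,s)\cap\{G(x,s)+J(x,s)\ge y\}$. By Eq. 8 and the choice of $\theta'$, the probabilities of these events sum to at least $c\,n^{1/2}e^{-\theta_*y}$. Divide the pairs $(x,s)$ into residue classes modulo $2kR_0+1$ in each space coordinate and modulo $ks_0$ in time. There are $O(\log^{d+1}n)$ classes, so one of them carries at least $n^{1/3}e^{-\theta_*y}$ of the sum.

Take distinct pairs $(x,s)$ and $(x',s')$ in this class, with $s\le s'$. Then $J(x',s')$ is independent of $F(x,s)$, and $F(x',s')$ requires $J(x',s')\ge(B_3-B_2)\log n$. Thus the two events occur together with probability at most $n^{-d-2}P(F(x,s))$. By Bonferroni's inequality, the union over the class has probability at least $\frac12n^{1/3}e^{-\theta_*y}$. On this union $\max_{s\le2n}G_s\ge y$, which contradicts Eq. 7. ∎

**Lemma 3.** *For every $B>0$, $P(\min_{s\le n}G_s\le-B\log n)\to1$ as $n\to\infty$.*

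*Proof.* Fix $B'>0$. Let $S$ be the first time at which $G$ leaves $(-B\log n,B'\log n)$, or $n$ if that is smaller. Repeated restarts at $S$ give $v\ge EL_S/ES$, that is, $EG_S\le0$. Also $G_S\ge-B\log n-v$. So the probability of leaving upward by time $n$ is at most $B/B'+o(1)$.

Apply Lemma 2 with $\theta=1/(2B+2B')$. In each successive stretch of $C\log n$ time units, $G$ increases by at least $(B+B')\log n$ with conditional probability at least $cn^{-1/2}$. Hence $G$ leaves the interval by time $n$ with probability tending to one. Now let $B'\to\infty$. ∎

We need two properties of the random links. For each integer $b$, fix a partition of the torus into boxes with sides in $[b,2b)$, called *$b$-blocks*.

**Lemma 4.** *(a) For every $b$ there is a $\delta'>0$ such that, with probability tending to one, every family of $n\le\delta'N$ $b$-blocks contains both ends of at most $2n$ links.*

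*(b) For every $k$ and all $\delta,\eta>0$ there are $R$ and $b$ such that, with probability tending to one, the following holds for every union $S$ of $b$-blocks with $|S|\ge\delta N$. All but at most $\eta|S^c|$ vertices lie in an $R$-block that contains a cube of side $k$ whose partners all lie in $S$.*

*Proof.* (a) There are at most $(eN/n)^n$ families, each with at most $Cn$ vertices. There are at most $2^{Cn}$ ways to select one end of each of $2n$ internal links. The selected vertices are all matched to unselected vertices of the family with probability at most $(2Cn/N)^{2n}$. The product is at most $(C'n/N)^n$. For small $\delta'$, its sum over $1\le n\le\delta'N$ tends to zero.

(b) Assume $\eta<\delta/8$. Suppose that $S^c$ consists of $n\ge1$ blocks, forming a fraction $\beta$ of all $b$-blocks. Then $2^{-d}\beta N\le nb^d\le|S^c|\le2^d\beta N$. Put $j=\lfloor\eta nb^d/(2R)^d\rfloor$. Once $R$ is chosen, we take $b$ so large that $j\ge n$.

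If the claim fails, there are $j$ $R$-blocks that contain no suitable cube. The number of choices for $S$ and these blocks is at most $(C/\eta\beta^2)^j$, with $C$ depending only on $d$. The blocks contain at most $\eta N$ vertices and at least $j\lfloor R/k\rfloor^d$ disjoint cubes of side $k$.

Reveal the partners cube by cube, skipping any cube that contains a vertex already matched. At least a fraction $1/(k^d+1)$ of the cubes is examined. Each examined cube is unsuitable with conditional probability at most

$$\min\bigl\{1-(\delta/2)^{k^d},\;2^{d+1}k^d\beta\bigr\}.$$

For $R$ large, uniformly in $\beta$, the union bound is therefore at most $(\beta/2)^j\le(\beta/2)^n$. Its sum over $n$ tends to zero. ∎

From here on $N$ is large, and the links satisfy Lemma 4 for the finitely many parameter values that we use.

We turn to the laggards. Given integers $T\ge4/a$ and $\alpha$, put $\ell=\alpha T$. Let $H_o$ be the largest height in the *window* $o+[0,\ell)^d$, and define

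$$Z=\frac1N\sum_oe^{H_o/T},\qquad X=T\log Z.$$

Thus $X$ is a smoothed maximum of the heights, and $\overline{e^{h_i/T}}\le Z$. Equation 6 bounds $Ee^{2L(x,0;y,s)/T}$ both by $e^{Cs/T}$ and by $e^{Cs-a|x-y|/2}$. With Eq. 5 and Minkowski's inequality, this gives

$$\|Z(s)\|_2\le\frac1N\sum_o\bigl\|e^{H_o(s)/T}\bigr\|_2\le C\ell^d(1+s)^de^{Cs/T}Z(0).\tag{9}$$

Given $\delta>0$, let $Q$ be the largest $y$ such that at least $\delta N$ vertices have $h_i\ge y$.

**Lemma 5.** *There are $c_1\in(0,1)$ and integers $\alpha,T_0$, none depending on $\Delta$, such that for every integer $T\ge\max(T_0,\Delta)$ there is a $\delta>0$ for which, from any initial state,*

$$EZ(T)\le e^{v-c_1}Z(0)+Ce^{Q(0)/T}.\tag{10}$$

*Proof.* Put $R=C_0T$ and assume $\alpha\ge2C_0$. Enlarge each window by $R$ on every side, and let $H_o'$ be the largest initial height in the enlarged window. The set $\{o:H_o\ge y\}$ is a union of cubes of side $\ell$. Enlarging these cubes in one coordinate multiplies its size by at most $1+2R/\ell$. Hence

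$$\frac1N\sum_oe^{H_o'/T}\le(1+2C_0/\alpha)^dZ(0).$$

Let $\mathcal A_o$ be the set of vertices $i$ of the enlarged window such that some vertex within distance $R$ of $r(i)$ has initial height at least $H_o'-R-\Delta$. Call $o$ *bad* if $|\mathcal A_o|>K$.

We first count the bad windows. Take an integer $y>Q(0)+R+\Delta$. The set $U=\{i:h_i(0)\ge y-R-\Delta\}$ has fewer than $\delta N$ vertices. Let $\mathcal F$ be the family of $\ell$-blocks within distance $2\ell$ of $U$. Then $|\mathcal F|\le C\delta N$, so Lemma 4(a) applies if $\delta$ is small. Moreover

$$|\mathcal F|\le C\ell^{-d}\,\#\{o:H_o(0)\ge y-R-\Delta\}.$$

If $H_o'\ge y$, every $i\in\mathcal A_o$ is an end of a link internal to $\mathcal F$. There are at most $4|\mathcal F|$ such ends, and each belongs to at most $(2\ell)^d$ enlarged windows. Thus

$$\#\{\text{bad }o:H_o'\ge y\}\le(C/K)\,\#\{o:H_o(0)\ge y-R-\Delta\},$$

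with $C$ depending only on $d$. Multiply by $e^{y/T}-e^{(y-1)/T}$ and sum over $y$, using the trivial bound $N$ for the smaller $y$. Since $(R+\Delta)/T\le C_0+1$, we can fix $K$, independently of $\alpha$, $T$ and $\Delta$, so that

$$\frac1N\sum_{o\text{ bad}}e^{H_o'/T}\le\tfrac12Z(0)+e^{C_0+1}e^{Q(0)/T}.$$

Now let $\mathcal E_o$ be the event that no chain in $(0,T]$ of weight greater than $R$ ends in the enlarged window or at the partner of one of its vertices. It fails with probability at most $C\ell^de^{-T}$. By Eq. 9, the failures contribute $o(1)Z(0)$ to $EZ(T)$ as $T\to\infty$.

On $\mathcal E_o$, every vertex $i\notin\mathcal A_o$ of the enlarged window has $h_{r(i)}+\Delta<H_o'$ throughout $[0,T]$. By Eq. 4, its events act on $\max(h,H_o')$ with weight at most $1$. Trace the height of any vertex of the window backward through the maximizing vertices. This produces a chain inside the enlarged window. So $H_o(T)-H_o'$ is at most the weight of a chain in which events outside $\mathcal A_o$ count as $1$, and it is also at most $C_0T$.

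By Lemma 1, $E[e^{(H_o(T)-H_o')/T};\mathcal E_o]$ is therefore at most $e^v+o(1)$ for every $o$. It is at most $e^{v-c}+o(1)$ if $o$ is not bad, where $c=c(K)>0$. Altogether,

$$EZ(T)\le\Bigl[(1+2C_0/\alpha)^de^{v-c}+\tfrac12(e^v-e^{v-c})+o(1)\Bigr]Z(0)+Ce^{Q(0)/T}.$$

Choose $\alpha$ large and then $T_0$ large. ∎

Lemma 5 is effective when the laggards are few. Combined with Lemma 3, it gives a weaker bound that holds in every state.

**Lemma 6.** *For $\alpha$, $T$ and $\delta$ as in Lemma 5, there are $c_2\in(0,1)$ and $C$ such that $EZ(jT)\le Ce^{(v-c_2)j}Z(0)$ for all $j\ge0$, from any initial state.*

*Proof.* Let $n$ be a large constant and $j\ge n$. Call a vertex $x$ *regular* if, for some $1\le i\le n$, every chain from time $(j-i)T$ to $(x,jT)$ has weight at most $viT-(d+4)T\log n$. Rounding $s$ down to a multiple of $T$ increases $G_s$ by at most $vT$. So Lemma 3 shows that $x$ is regular with probability at least $1-\delta/8$, if $n$ is large.

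Regularity depends only on the events after time $(j-n)T$ within distance $vnT+1$ of $x$. By Chebyshev's inequality, fewer than $\delta N/4$ vertices are irregular, except on an event whose probability tends to zero as $N\to\infty$.

At any time, at most $Nn^{-d-2}$ vertices have height above $X+(d+2)T\log n$. For large $n$, fewer than $\delta N/4$ vertices lie within distance $vnT$ of a vertex that has this property at one of the times $(j-i)T$, $1\le i\le n$. Apply Eq. 5 to all other regular vertices. Outside the exceptional event, we find

$$Q(jT)\le\max_{1\le i\le n}\bigl[X((j-i)T)+viT\bigr]-2T\log n.$$

On the exceptional event we use $e^{Q/T}\le Z/\delta$ and Eq. 9, started at time $(j-n)T$. Put $z_j=e^{-vj}EZ(jT)$. Equation 10 now gives, for large $N$,

$$z_{j+1}\le e^{-c_1}z_j+\frac Cn\max_{1\le i\le n}z_{j-i}\qquad(j\ge n),$$

with $C$ independent of $n$. Choose $n$ so that $e^{-c_1}+C/n<1$. By Eq. 9, the terms with $j\le n$ are at most a constant times $Z(0)$. Hence $z_j$ decays exponentially. ∎

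The leaders are held back by rare regions, in the sense of Griffiths (*17*). If any positive fraction of the PEs lags far behind, then near most leaders there is a whole cube whose partners all lag. That cube grows at almost the full rate $v$, and the lattice constraints impose this rate on its surroundings. For $\kappa>0$, define the smoothed minimum

$$Y=-\kappa^{-1}\log\overline{e^{-\kappa h_i}}.$$

Give vertex $i$ the *mass* $e^{-\kappa h_i(0)}/\sum_je^{-\kappa h_j(0)}$.

**Lemma 7.** *For every $\gamma>0$ there is an $\varepsilon>0$, and for every $\delta>0$ there is then an $s_0$, neither depending on $\Delta$, such that the following holds for $s\ge s_0$ and $0<\kappa\le\varepsilon/s$. Suppose that at least $\delta N$ vertices have $h_i(0)\ge z$, and that the vertices with $h_i(0)>z+\Delta-vs$ have total mass at most $\varepsilon$. Then*

$$Ee^{-\kappa(Y(s)-Y(0))}\le e^{-\kappa(v-\gamma)s}.$$

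*Proof.* Let $\varepsilon$ be small and choose $k$ with $v_k>v-\varepsilon$. Take $R$ and $b$ from Lemma 4(b), with density $\delta/2$ and $\eta=\varepsilon$. Choose $s_1$ so that the vertices of a given $b$-block all reach one another during $(0,s_1]$, except with probability $\varepsilon(2b)^{-d}$.

Let $S_y$ be the union of the $b$-blocks in which all heights are at least $y$ at time $s_1$. A block outside $S_y$ either began entirely below $y$, or contained a vertex below $y$ and failed to connect. Therefore

$$E|S_y^c|\le2\,\#\{i:h_i(0)<y\}.$$

By Markov's inequality, $|S_z|\ge\delta N/2$ with probability at least $1-2\varepsilon$.

Put $y_i=h_i(0)+\lfloor vs\rfloor-\Delta$. The vertices with $y_i>z$ have mass at most $\varepsilon$. Call a vertex with $y_i\le z$ *served* if its $R$-block contains a cube of side $k$ whose partners all lie in $S_{y_i}$, and *unserved* otherwise.

Suppose that $|S_z|\ge\delta N/2$. For each integer $m$, the unserved vertices with $h_i(0)\le m$ are all exceptions in Lemma 4(b) for the single set $S_{\min(z,\,m+\lfloor vs\rfloor-\Delta)}$. Their expected number on this event is at most $2\varepsilon\,\#\{i:h_i(0)\le m+vs\}$. Multiply by $e^{-\kappa m}-e^{-\kappa(m+1)}$ and sum over $m$. The expected unserved mass on this event is then at most $2\varepsilon e^{\kappa vs}$. So the expected served mass is at least $1-C\varepsilon$, with $C$ depending only on $v$.

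Let $i$ be served. After time $s_1$, Eq. 4 shows that each event in its cube produces a height of at least $\min\{g+W,\;h_i(0)+vs\}$. Starting at time $s_1$, allow a time $\sqrt s$ for $i$ to reach the whole cube. Reserve the last $\sqrt s$ before time $s$ for the whole cube to reach $i$, and follow the best chain in the cube in between. For large $s$, this gives $h_i(s)\ge h_i(0)+(v-\varepsilon)s$ with conditional probability at least $1-\varepsilon$. Consequently

$$Ee^{-\kappa(Y(s)-Y(0))}\le1-(1-C\varepsilon)\bigl(1-e^{-\kappa(v-\varepsilon)s}\bigr)\le e^{-\kappa(v-C'\varepsilon)s},$$

where the last step uses $\kappa s\le\varepsilon$. Take $\varepsilon\le\gamma/C'$. ∎

*Proof of the theorem.* We choose the constants in the following order.

1. Take $c_1$, $\alpha$ and $T_0$ from Lemma 5.
2. Apply Lemma 7 with $\gamma=c_1/4$ to obtain $\varepsilon_1$. With density $\varepsilon_1$, choose an admissible integer duration $T_1$. Set $\Delta_0=\lceil vT_1\rceil$.
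3. Given $\Delta\ge\Delta_0$, take a multiple $T\ge\max(T_0,\Delta)$ of $T_1$. Take $\delta$ and $c_2$ from Lemmas 5 and 6.
4. Apply Lemma 7 with $\gamma=c_2/4$ to obtain $\varepsilon_2$. With density $\delta$, choose an admissible duration $T_2=jT$ so large that Lemma 6 gives $EZ(T_2)\le e^{(v-c_2/2)j}Z(0)$.
5. Put $\kappa=\min(\varepsilon_1/T_1,\;\varepsilon_2/T_2)$.

Let $D$ be a large constant. We claim that from every state with $X-Y\ge2D$, one of the choices $(\sigma,\gamma)=(T,c_1/4)$ and $(\sigma,\gamma)=(T_2,c_2/4)$ satisfies

$$Ee^{(X(\sigma)-X(0))/T}\le e^{(v-2\gamma)\sigma/T},\qquad Ee^{-\kappa(Y(\sigma)-Y(0))}\le e^{-\kappa(v-\gamma)\sigma}.\tag{11}$$

If $X-Q\ge D$, make the first choice. The first inequality follows from Eq. 10. For the second, let $z$ be the largest level with at least $\varepsilon_1N$ vertices at or above it. The vertices above $z$ are the lightest and number fewer than $\varepsilon_1N$, so their mass is at most $\varepsilon_1$. Because $\Delta\ge vT_1$, Lemma 7 thus applies with duration $T_1$ in every state. Apply it $T/T_1$ times.

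Otherwise $Q-Y\ge D$, and we make the second choice. The first inequality holds by the choice of $T_2$. The second is Lemma 7 with $z=Q$, since the mass above $Q-vT_2$ is at most $e^{-\kappa(D-vT_2)}\le\varepsilon_2$. This proves the claim.

We now use an exponential drift argument (*18*). Observe the process at stopping times $0=s_0<s_1<\cdots$, where each gap is the duration $\sigma$ just chosen, or $T$ if $X-Y<2D$. Put

$$\theta=\tfrac14\min(1/T,\kappa),\qquad\theta'=\theta\min(c_1,c_2)/(8v).$$

When $X-Y\ge2D$, Eq. 11 and the Cauchy-Schwarz and Jensen inequalities give

$$Ee^{(\theta+\theta')(X(\sigma)-X(0))-\theta(Y(\sigma)-Y(0))}\le e^{\sigma(\theta'v-\theta\gamma)}\le\rho$$

for a constant $\rho<1$. When $X-Y<2D$, the same expectation is bounded, by Eq. 9. Both $X$ and $Y$ are nondecreasing in time.

Fix a parallel step $t$, and let $\Phi_n$ be the value of $e^{\theta(X-Y)-\theta'|X-t|}$ at time $s_n$. Then $\Phi_0\le1$ and

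$$E\Phi_{n+1}\le\rho\,E\Phi_n+C\,Ee^{-\theta'|X(s_n)-t|}.$$

In one unit of time each $H_o$ increases by at least $1$ with probability at least $1-e^{-1}$. So with probability at least $1/3$, the windows that increase carry a third of $Z$, and then $X$ increases by at least $1/3$. The sequence $X(s_n)$ therefore makes a bounded expected number of visits to any unit interval. Summing the last inequality over $n$ yields

$$\sum_nE\Phi_n\le C\qquad\text{uniformly in }t\text{ and }N.\tag{12}$$

Suppose that $\tau_j(t)-\tau_i(t)>x+T_2$ with $x\ge0$, and take the first $s_n\ge\tau_i(t)$. By Eq. 3, $h_i(s_n)>t$ and $h_j(s_n+x)\le t$. For a given $n$, evaluate $X$ and $Y$ at time $s_n$. The fraction of vertices $i$ with the first property is at most $\min\{1,e^{-(t-X)/T}\}$. Every event raises its own height by at least $1$. So the conditional expected fraction of vertices $j$ with the second property is at most $\min\{1,e^{\kappa(t-Y)-(1-e^{-\kappa})x}\}$.

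Raise the first bound to the power $2\theta T\le1$ and the second to the power $\theta/\kappa\le1$. Whether $t\ge X$ or $t<X$, their product is at most

$$e^{\theta(X-Y)-\theta|X-t|}e^{-cx}\le\Phi_ne^{-cx}.$$

Summing over $n$ with Eq. 12 gives

$$\frac1{N^2}\sum_{i,j}P\bigl(\tau_j(t)-\tau_i(t)>x+T_2\bigr)\le Ce^{-cx}.$$

The first part of Eq. 2 follows by Jensen's inequality, after decreasing $c$.

For the utilization, Lemma 6 shows that the expected fraction of vertices with $h_i(jT)>vjT$ tends to zero as $j\to\infty$. By Eq. 3, $u\ge1/v(p)$.

In the basic scheme every height is at least the weight of any chain ending there, with $W\equiv1$. Hence $\tau_i(t)/t\le1/v_k+o(1)$ in probability, once the torus contains a cube of side $k$. These ratios are uniformly integrable, because $\tau_i(t)$ is at most a sum of $t+1$ exponential variables. Lemma 1(b) with $p=0$ gives $\limsup_Nu\le1/v(0)$.

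Finally, for $p<1/2$ put $\lambda=\log(1/(2p))$, so that $Ee^{\lambda(W-1)}\le2$. The count behind Eq. 6 shows that the largest value of $\sum(W-1)$ along a chain of duration $s$ ending at the origin has mean at most $(4d+2)s/\lambda$. Thus

$$v(0)\le v(p)\le v(0)+\frac{4d+2}{\log(1/(2p))}.$$

This completes the proof. ∎

The proof does not pass through the mean-field relaxation term proposed in (*5*). Laggards recover because a small set contains few internal links, and leaders are stopped by rare cubes whose partners all lag. Neither mechanism uses a roughness exponent. This is why the same argument covers higher dimensions and many sites per PE.

The delay is needed at only one point. Lemmas 5 to 7 hold for every $\Delta\ge0$, and the condition $\Delta\ge vT_1$ enters only in the first case of Eq. 11. There it ensures that the bulk of the PEs advances more slowly than an isolated group of laggards. Proving that comparison without a delay is the step still missing for the original rule.

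**References and Notes**

1. R. M. Fujimoto, *Commun. ACM* **33** (10), 30 (1990).
2. B. D. Lubachevsky, *Complex Syst.* **1**, 1099 (1987); *J. Comput. Phys.* **75**, 103 (1988).
3. A. G. Greenberg, S. Shenker, A. L. Stolyar, *Perform. Eval. Rev.* **24**, 91 (1996).
4. G. Korniss, Z. Toroczkai, M. A. Novotny, P. A. Rikvold, *Phys. Rev. Lett.* **84**, 1351 (2000).
5. G. Korniss, M. A. Novotny, H. Guclu, Z. Toroczkai, P. A. Rikvold, *Science* **299**, 677 (2003).
6. Z. Toroczkai, G. Korniss, M. A. Novotny, H. Guclu, arXiv:cond-mat/0304617.
7. H. Guclu, G. Korniss, M. A. Novotny, Z. Toroczkai, Z. Rácz, *Phys. Rev. E* **73**, 066115 (2006).
8. L. Ziganurova, L. N. Shchur, *Phys. Rev. E* **98**, 022218 (2018).
9. H. Guclu, G. Korniss, *Phys. Rev. E* **69**, 065104(R) (2004).
10. B. Kozma, M. B. Hastings, G. Korniss, *Phys. Rev. Lett.* **92**, 108701 (2004).
11. A. Stolyar, arXiv:2004.00177; arXiv:2206.01827.
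12. For path representations, growth rates and concentration in ballistic deposition, see T. Seppäläinen, *Ann. Inst. H. Poincaré Probab. Statist.* **36**, 691 (2000); M. D. Penrose, *J. Stat. Phys.* **131**, 247 (2008); T. Sudijono, arXiv:2609.24056. Lemma 1(a) is of this standard type. The strict inequalities in Lemma 1 are in the spirit of J. van den Berg, H. Kesten, *Ann. Appl. Probab.* **3**, 56 (1993).
13. J. F. C. Kingman, *Ann. Probab.* **1**, 883 (1973).
14. Events that are preserved by adding points to a Poisson process are positively correlated, and so are their complements. See G. Last, M. Penrose, *Lectures on the Poisson Process* (Cambridge Univ. Press, 2017), chap. 20.
15. S. Chatterjee, *Ann. Probab.* **47**, 2140 (2019).
16. J. M. Hammersley, *Ann. Math. Stat.* **28**, 790 (1957).
17. R. B. Griffiths, *Phys. Rev. Lett.* **23**, 17 (1969).
18. B. Hajek, *Adv. Appl. Probab.* **14**, 502 (1982).
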